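# Calibration by correlation under non-uniform motion in smooth environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration by correlation recovers the viewing directions of a camera's pixels from the correlations of their signals. Its justification assumes that the camera's orientation is uniformly distributed. We show that in smooth environments it suffices for the orientation to have a log-integrable density, uniformly over scenes. Neither this density nor the scene statistics need to be known.

For noise-free pixels that fill a connected open field of view, the covariances then determine the directions up to an isometry, apart from antipodal flips when the scenes are antipodally symmetric. Unknown pixel gains are allowed if the environment is not band-limited.

If the environment has N nondegenerate derivatives and the motion has bias D (a relative entropy), an explicit formula recovers the angular metric up to scale, with mean logarithmic error at most $10(D+\sqrt D)/(N+3)$. For $D\le N$ this order is optimal, even when the joint law of all the pixel signals is known.

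## 1 Introduction

Censi and Scaramuzza [1] calibrate a central camera by waving it around. Their argument has two steps. Under uniform motion, the correlation of two pixels is a function of their distance. If that function is monotonic, the order of the correlations determines a dense set of pixels on the sphere up to an isometry.

The second step has since been studied in depth, in Euclidean space [2, 3] and on the sphere [4]. The first step is the restrictive one. A hand-held camera is rarely upside down, and where it points depends on what there is to see. Correlation is then not a function of distance, and ordinal embedding receives wrong comparisons. We ask whether the correlations still determine the camera.

They do if the environment is smooth. Consider the part of an N-th derivative of the image that cannot be predicted linearly from lower derivatives. Stretching the sensor changes its variance by a factor exponential in N. Biasing the motion changes it, on average, by a factor that does not grow with N. High orders therefore separate the geometry from the motion.

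Earlier methods for generic cameras use a learned relation between similarity and distance [5], or image matches and special motions [6]. In spatial statistics, a deformation can be identified when the undeformed field is exactly isotropic [7, 8]. Our fields are neither isotropic nor stationary.

The closest analytic result that we know is that of Ikeda, Ishikawa and Sawano [9]: for a class of analytic kernels on $\mathbb R^n$, only affine maps act boundedly on the associated Hilbert space. That work also uses the action of a change of variables on high-order derivatives. We need neither analyticity nor boundedness. Our condition on the motion, and our use of Jensen's inequality on a determinant, come from Szegő's prediction theory [10].

## 2 Definitions

We use spherical harmonics and some elementary Riemannian geometry; see [11, 12]. The space of harmonics of degree l on $\mathbb S^2$ is $H_l$, and $h_l$ is the component of h in $H_l$. Integrals over $\mathsf{SO}(3)$ use the Haar probability measure. Fixing one unit tangent vector of $\mathbb S^2$ identifies the set of all of them with $\mathsf{SO}(3)$.

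**Definition 1.** An *environment* is a random function $h:\mathbb S^2\to\mathbb R$, whose realizations are called *scenes*. It has *order N* if $\mathbb E\|h\|_{C^N}^2<\infty$, and is *smooth* if it has every order. Its *spectrum* is
$$\Lambda\triangleq\{l\ge1:\ \mathbb P(h_l\ne0)>0\},$$
which we always assume nonempty. It is *band-limited* if $\Lambda$ is finite, and *even* if $\Lambda$ contains only even numbers.

In the model of [1], a scene is the view $h(\boldsymbol p,\cdot)$ from a random position $\boldsymbol p$. Thus the camera may translate, and the world may change between frames.

**Definition 2.** The *orientation* is a random $\mathbf R\in\mathsf{SO}(3)$, which may depend on h. Let $\rho(\cdot\,|\,h)$ be the density of the absolutely continuous part of its conditional law. The *bias* of the motion is
$$D\triangleq\operatorname*{ess\,sup}_h\int\log\frac1{\rho(\mathbf R\,|\,h)}\,d\mathbf R\ \in[0,\infty].$$

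Uniform motion is the case $D=0$. A finite bias allows the density to vanish or to be unbounded, and allows a singular part. For example, $D\le\log(1/\epsilon)$ if, in each scene, the motion is uniform for a fraction $\epsilon$ of the time and arbitrary otherwise.

We write $\mathbb P$ for the law of $(h,\mathbf R)$. We write $\mathbb P_0$ for the law in which h is unchanged and $\mathbf R$ is uniform and independent of h. If $D<\infty$, then $\rho>0$ almost everywhere, so
$$\text{every }\mathbb P\text{-null set is }\mathbb P_0\text{-null.}\tag{1}$$

**Definition 3.** A *system* on a set of pixels $\mathcal P$ consists of an environment, an orientation, directions $s:\mathcal P\to\mathbb S^2$, gains $w(u)>0$ and offsets $o(u)$. The *image* is $I(x)=h(\mathbf Rx)$, and pixel u measures
$$y(u)=w(u)\,I(s(u))+o(u).$$
If $\mathcal P$ is a smooth surface and s is a smooth embedding, we call $\mathcal P$ a *sensor*.

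Correlation always means Pearson correlation, which does not depend on gains or offsets.

**Definition 4.** An environment of order N is *N-rich* if, under $\mathbb P_0$, the derivatives of I of orders $0,\dots,N$ at a point have a nonsingular covariance matrix.

This holds whenever the environment is not band-limited (Lemma 19).

**Definition 5.** Let $N\ge1$. Order the $m=(N+1)(N+2)/2$ pairs of nonnegative integers $(a,b)$ with $a+b\le N$ by increasing $a+b$, and then by increasing b. In a chart of a sensor, take a pixel u, independent vectors $v,z$, and the triangular patch of pixels $u+\delta(av+bz)$. Let $\pi_{ab}$ be the squared diagonal entries of the Cholesky factor of their correlation matrix. The *patch statistic* is
$$F_N^\delta\triangleq\prod_{a+b\le N}\pi_{ab}^{\,t_{ab}},\qquad t_{ab}\triangleq\frac{12\,(2a+b-N)}{N(N+1)(N+2)(N+3)}.$$

We call the $\pi_{ab}$ *pivots*. The pivots of a list of random variables are the variances left after affine regression of each on its predecessors. For $N=1$ the statistic is $\sqrt{1-\mathrm{corr}^2}$ for two adjacent pixels.

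**Definition 6.** Let F be a positive measurable function of the nonzero tangent vectors of a sensor, homogeneous of degree one. Its *error* as an estimate of the angular metric is
$$\mathsf{err}(F,s)\triangleq\inf_{\lambda>0}\int\Big|\log\frac{F(v)}{\lambda}\Big|\,dg .$$
The integral is over the unit vectors $g=ds(v)$ in the field of view, regarded as a subset of $\mathsf{SO}(3)$.

## 3 Main results

**Proposition 7 (Observability).** *Consider two systems on the same set of pixels, both with a smooth environment and finite bias. Assume that s is a bijection onto a connected open subset of $\mathbb S^2$. The map $s'$ is arbitrary. Suppose that either*

*(a) the correlations agree, and the first environment is not band-limited; or*

*(b) the covariances agree, and all gains equal 1.*

*Then there is $\mathbf Q\in\mathsf O(3)$ such that $s'(u)=\pm\mathbf Qs(u)$ for all u. Unless the second environment is even, all the signs can be taken positive.*

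The two systems may have different environments and different motions. No monotonicity is assumed, and it need not be known which pixels are neighbors.

**Proposition 8 (Reconstruction).** *Consider a sensor in an N-rich environment of order N, with bias $D<\infty$. The limit $F_N(v)=\lim_{\delta\downarrow0}F_N^\delta/\delta$ exists, and*
$$F_N(v)=\lambda_N\,|ds(v)|\,e^{\eta_N(g)},\qquad g=\frac{ds(v)}{|ds(v)|},\tag{2}$$
*where $\lambda_N>0$ is a constant and $\eta_N$ is a continuous function on $\mathsf{SO}(3)$. Moreover,*
$$\mathsf{err}(F_N,s)\le\int|\eta_N|\,dg\le\frac{10\,(D+\sqrt D)}{N+3}.\tag{3}$$
*If the conditional law of $\mathbf R$ has a density with values in $[1/\kappa,\kappa]$, then $|\eta_N|\le6\log\kappa/(N+3)$ everywhere.*

**Proposition 9 (Optimality).** *There is an absolute constant $c>0$ with the following property. For all $N\ge1$ and $D>0$, there are two systems on the sensor $\mathbb S^2$, with N-rich environments of order N and bias at most D, whose signals have the same joint law and for which every F satisfies*
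$$\max\{\mathsf{err}(F,s),\mathsf{err}(F,s')\}\ge c\,\min\Big\{1,\frac{D+\sqrt D}{N}\Big\}.$$
*Furthermore, Proposition 7(a) is false if band-limited environments are allowed, or if the supremum in Definition 2 is replaced by a mean.*

With finitely many derivatives and no bound on the bias, every smooth distortion can be unobservable.

**Proposition 10 (Power-law spectra).** *Let $N\ge1$ and $\beta>N+2$ be integers. Consider the sensor $\mathbb S^2$ with $s=\mathrm{id}$, unit gains, uniform motion, and the centered Gaussian environment with covariance operator $(1-\Delta)^{-\beta}$. For every smooth diffeomorphism $\varphi$ of $\mathbb S^2$, some system with $s'=\varphi$ and unit gains has the same covariances. Its environment has order N. Its orientation is independent of the scene and has a density bounded above and away from zero.*

All of these statements concern noise-free pixels. The last pivots of a fine patch are small, so sensor noise will limit the usable N. We do not analyze that limit. The effect of having finitely many frames is bounded in Proposition 14.

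## 4 Proof of Proposition 8

### 4.1 Proof overview

As the patch shrinks, its rescaled pivots become those of the derivatives of the image. A change of coordinates acts triangularly on these derivatives. Consequently the logarithm of the pivot $(a,b)$ splits as
$$2a\log(\text{stretch along }v)+2b\log(\text{transverse stretch})+\text{gain}+\text{environment}+\text{motion}.$$
The environment term is the same at every pixel. The weights $t_{ab}$ remove the transverse stretch and the gain, and retain the stretch along v (Proposition 11).

The motion terms are $O(D+\sqrt D)$ on average, whatever N and the environment are (Proposition 12). The weights have total mass $O(1/N)$, which gives (3).

### 4.2 Proof details

Fix a chart $\chi$ of $\mathbb S^2$ such that $\partial_1\chi(0)$ and $\partial_2\chi(0)$ are orthonormal. We identify $g\in\mathsf{SO}(3)$ with the unit vector $g\,\partial_1\chi(0)$. Define
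$$\zeta_{ab}(h,\mathbf R)=\partial_1^a\partial_2^b\,[h\circ\mathbf R\circ\chi](0).$$
Let $p_{ab}(g)$ be the pivots of the list $\zeta_{ab}(h,\mathbf Rg)$ under $\mathbb P$. Let $\gamma_{ab}$ be its pivots under $\mathbb P_0$, which do not depend on g by invariance of the Haar measure. Both are positive, by richness and (1). By dominated convergence, the functions
$$e_{ab}(g)=\log\big(p_{ab}(g)/\gamma_{ab}\big)$$
are continuous.

The weights satisfy
$$\sum t_{ab}=0,\qquad\sum b\,t_{ab}=0,\qquad\sum2a\,t_{ab}=1,\qquad|t_{ab}|\le\frac6{m(N+3)}.\tag{4}$$
To check this, fix b and put $k=N-b$. Then $\sum_{a=0}^k(2a-k)=0$ and $\sum_{a=0}^k2a(2a-k)=k(k+1)(k+2)/3$. The sum of the latter over $0\le k\le N$ is $N(N+1)(N+2)(N+3)/12$. The last bound follows from $|2a+b-N|\le N$.

**Proposition 11.** *Equation (2) holds with $\lambda_N=\prod\gamma_{ab}^{t_{ab}}$ and $\eta_N=\sum t_{ab}e_{ab}$.*

*Proof:* Let $\hat y$ be the signal normalized to mean zero and variance one. It is a $C^N$ map from the sensor to $L^2(\mathbb P)$.

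The forward difference of $\hat y$ of order $(a,b)$ equals $\hat y(u+\delta(av+bz))$ plus a combination of the values at earlier pixels of the patch. Hence the differences also have pivots $\pi_{ab}$. Divided by $\delta^{a+b}$, they converge in $L^2$ to $\partial_v^a\partial_z^b\hat y(u)$.

In the chart $g\circ\chi$, the vectors $ds(v)$ and $ds(z)$ are $A\partial_1$ and $B\partial_1+C\partial_2$, with $A=|ds(v)|$ and $C\ne0$. Let $\sigma^2$ be the variance of $I(s(u))$. The chain and product rules give
$$\partial_v^a\partial_z^b\hat y(u)=\sigma^{-1}A^aC^b\,\zeta_{ab}(h,\mathbf Rg)+(\text{an affine combination of earlier }\zeta\text{'s}).$$
Indeed, every other term has a lower total order, or has the same order and fewer factors $\partial_2$.

The limiting covariance matrix is therefore nonsingular, and
$$\delta^{-2(a+b)}\pi_{ab}\ \to\ \sigma^{-2}A^{2a}|C|^{2b}\,\gamma_{ab}\,e^{e_{ab}(g)}.$$
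Raise this to the power $t_{ab}$, multiply over $(a,b)$, and use (4). □

**Proposition 12.** *Let $\mu=\frac1m\sum_{a,b}\int|e_{ab}|\,dg$. Then $\mu\le\frac43D+\sqrt{\frac83D}$.*

*Proof:* Let $\Psi(t)=e^t-1-t$. Lemma 13 below and $m\ge3$ give
$$\frac1m\sum_{a,b}\int\Psi(e_{ab})\,dg\le\frac{m+1}mD\le\frac43D.$$
For $x\ge0$ we have $e^{-x}\ge(2-x)/(2+x)$. Hence $\Psi(t)\ge\Psi(-|t|)\ge t^2/(2+|t|)$. The function $x^2/(2+x)$ is convex on $[0,\infty)$, so Jensen's inequality gives $\mu^2/(2+\mu)\le\frac43D$. Solving for $\mu$ proves the claim. □

**Lemma 13.** *For each $(a,b)$ we have $\int e^{e_{ab}}\,dg\le1$. Moreover, $\sum_{a,b}\int e_{ab}\,dg\ge-(m+1)D$.*

*Proof:* Apply the Gram–Schmidt process in $L^2(\mathbb P_0)$ to the constant 1 followed by the $\zeta_{ab}$. This gives a vector $\psi(h,\mathbf R)$ of $m+1$ orthonormal functions. Put
$$M(g)=\mathbb E\{\psi(h,\mathbf Rg)\,\psi(h,\mathbf Rg)^{\mathsf T}\}.$$
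The process is triangular, so the squared diagonal entries of the Cholesky factor of $M(g)$ are 1 and the numbers $e^{e_{ab}(g)}$.

For fixed $(h,\mathbf R)$ and uniform g, the product $\mathbf Rg$ is uniform. Hence $\int M(g)\,dg$ is the identity matrix. Each $e^{e_{ab}(g)}$ is at most the corresponding diagonal entry of $M(g)$, which proves the first claim.

For the second claim, put $\rho_g=\rho(\mathbf Rg^{-1}\,|\,h)$. Since $\log\rho\le\rho$, we have $\int|\log\rho_g|\,dg\le D+2$. Thus $|\psi|^2\log\rho_g$ is integrable for $\mathbb P_0\otimes dg$, and it is $\mathbb P_0$-integrable for almost every g. Fix such a g.

Let $\theta$ be a unit vector. Discarding the singular part of the motion and changing variables gives
$$\theta^{\mathsf T}M(g)\,\theta\ge\mathbb E_0\{(\theta\cdot\psi)^2\rho_g\}.$$
The weight $(\theta\cdot\psi)^2$ is a probability density for $\mathbb P_0$. By Jensen's inequality,
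$$\log\theta^{\mathsf T}M(g)\,\theta\ge\mathbb E_0\{(\theta\cdot\psi)^2\log\rho_g\}.$$
Sum this over an orthonormal eigenbasis of $M(g)$:
$$\sum_{a,b}e_{ab}(g)=\log\det M(g)\ge\mathbb E_0\{|\psi|^2\log\rho_g\}.$$
Finally, integrate over g, using $\int\log\rho_g\,dg\ge-D$ and $\mathbb E_0|\psi|^2=m+1$. □

By (4) and Proposition 12,
$$\int|\eta_N|\,dg\le\frac{6\mu}{N+3}\le\frac{8D+\sqrt{96D}}{N+3},$$
which implies (3).

If the conditional law has a density in $[1/\kappa,\kappa]$, every second moment under $\mathbb P$ is within a factor $\kappa$ of its value under $\mathbb P_0$. Pivots are minima of second moments, so $|e_{ab}|\le\log\kappa$. The pointwise bound follows from (4). This completes the proof of Proposition 8.

### 4.3 Finitely many frames

The correlation matrix of a fine patch is badly conditioned. Under a fourth-moment bound, its conditioning does not affect the number of frames required.

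**Proposition 14.** *Consider a patch with a nonsingular correlation matrix. Suppose that $\mathbb E\xi^4\le K(\mathbb E\xi^2)^2$ for every affine combination $\xi$ of its signals. Let $0<\epsilon\le\frac12$. With probability at least $1-K(m+1)^2/(T\epsilon^2)$, using the sample correlations of T independent frames changes $\log F_N^\delta$ by at most $18\epsilon/(N+3)$.*

*Proof:* Take an orthonormal basis of the affine combinations. The mean squared Frobenius distance between its empirical Gram matrix and the identity is at most $K(m+1)^2/T$. By Markov's inequality, with the stated probability all empirical second moments are within a factor $1\pm\epsilon$ of the true ones.

The same then holds for variances and residual variances. Each $\pi_{ab}$ is a ratio of two of these, so its logarithm changes by at most $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$. Now use (4). □

## 5 Proof of Proposition 7

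### 5.1 Proof overview

Let $\Omega=s(\mathcal P)$, and call $\varphi=s'\circ s^{-1}:\Omega\to\mathbb S^2$ an *ambiguity*. The correlations agree in both cases (a) and (b). Initially $\varphi$ is not even known to be measurable. Proposition 15 shows that, apart from antipodal flips,
$$\text{ambiguities}\subset\text{local diffeomorphisms}.$$

Adapting the terminology of [1], call a map on a disc a *linear warping* if it multiplies the lengths of all tangent vectors by one constant. If the environment is not band-limited, we can apply Proposition 8 to both systems at every order (Proposition 16):
$$\text{ambiguities}\overset{N\to\infty}{\subset}\text{linear warpings}.$$
A band-limited environment does not supply every order. There, a compactness argument gives the same inclusion in case (b) (Proposition 17).

The last step is the observation of [1] that curvature fixes the scale (Proposition 18):
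$$\text{linear warpings}=\text{isometries}.$$

### 5.2 Proof details

**Proposition 15.** *If the second environment is not even, $\varphi$ is a smooth local diffeomorphism. If it is even, the same holds for the induced map into $\mathbb S^2/\pm$.*

*Proof:* First consider either system alone. Fix $l\in\Lambda$, and let $E_l(x)\in H_l^*$ be evaluation at x. We have
$$E_l(x)\cdot E_l(x')=(2l+1)P_l(x\cdot x'),$$
where $P_l$ is the Legendre polynomial. Thus $E_l$ has constant norm. It is an immersion because $P_l'(1)>0$. The vectors $E_l(x)$ and $E_l(x')$ are parallel only if $x'=\pm x$.

By Lemma 19 below, $I(x)$ has positive variance. So the normalized image $\hat I$ is a smooth map from $\mathbb S^2$ to $L^2(\mathbb P)$.

If $d\hat I(v)=0$, then $\partial_vI(x)+\alpha I(x)$ is almost surely constant for some $\alpha$. The lemma gives $dE_l(v)+\alpha E_l(x)=0$. The two terms are orthogonal, so $v=0$.

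If $\hat I(x)=\hat I(x')$ with $x\ne x'$, the lemma gives $E_l(x)=\alpha E_l(x')$ for some $\alpha>0$ and all $l\in\Lambda$. This forces $x'=-x$ and every $l\in\Lambda$ to be even. Therefore $\hat I$ embeds $\mathbb S^2$ if the environment is not even, and embeds $\mathbb S^2/\pm$ if it is.

Now compare the two systems. Because the correlations agree, a linear isometry defined on the closed span of $\hat I(\Omega)$ sends $\hat I(x)$ to $\hat I'(\varphi(x))$. Hence $\hat I'\circ\varphi$ is a smooth immersion with values in the compact embedded surface $\hat I'(\mathbb S^2)$. Composing with the inverse of the embedding proves the claim. □

In an even environment, reversing a pixel's direction does not change its signal. So on a small disc $U\subset\Omega$ we may assume, in both cases, that $\varphi$ is a diffeomorphism onto its image.

By Lemma 19, the centered signals of U span a finite-dimensional space exactly when the environment is band-limited. This dimension is determined by the correlations. Hence either both environments are band-limited or neither is.

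**Proposition 16.** *If the environments are not band-limited, $\varphi$ is a linear warping on U.*

*Proof:* Both environments are N-rich for every N. Regard U as a sensor with the two embeddings $\mathrm{id}$ and $\varphi$. The function $F_N$ is the same for both, since it depends only on correlations.

For a unit vector v, put $v'=d\varphi(v)/|d\varphi(v)|$. Equation (2) gives
$$\log|d\varphi(v)|-\log(\lambda_N/\lambda_N')=\eta_N(v)-\eta_N'(v').$$
Over a compact subdisc, $v\mapsto v'$ is a diffeomorphism whose Jacobian is bounded away from zero. By (3), the right-hand side tends to zero in $L^1$ there. Thus the continuous function $\log|d\varphi(v)|$ is an $L^1$ limit of constants, and is itself constant. □

**Proposition 17.** *In case (b), if the environments are band-limited, $\varphi$ is a linear warping on U.*

*Proof:* Let $V=H_0\oplus\bigoplus_{l\in\Lambda}H_l$, and define $V'$ in the same way. Almost every image lies in V. Together with Lemma 19, this shows that a finite combination $\sum\alpha_iI(x_i)$ with $\sum\alpha_i=0$ has zero variance exactly when $\sum\alpha_if(x_i)=0$ for all $f\in V$.

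The covariances agree, and both spaces contain the constants. Hence the finite-dimensional spaces $V|_U$ and $(V'\circ\varphi)|_U$ are annihilated by the same finite combinations of evaluations. They are therefore equal.

Let X be the pullback by $\varphi$ of an infinitesimal rotation. It preserves $V|_U$, which is isomorphic to V by analyticity. Let $E:\mathbb S^2\to V^*$ be the evaluation map, an immersion. There is then a linear map $\mathbf A$ of $V^*$ such that $dE(X)=\mathbf AE$ on U.

The condition that $\mathbf AE(x)$ lie in the range of $dE_x$ is analytic in x, so it holds on the whole sphere. The set $\Sigma=E(\mathbb S^2)$ is an orbit of $\mathsf{SO}(3)$, hence a compact embedded surface. It follows that $e^{t\mathbf A}$ preserves $\Sigma$.

Because $\Sigma$ is compact and spans $V^*$, the group of linear maps that send $\Sigma$ onto itself is compact. This group preserves an inner product, so it acts faithfully by isometries on the connected surface $\Sigma$. Its dimension is therefore at most 3. It contains the three-dimensional image of $\mathsf{SO}(3)$, so X is an infinitesimal rotation.

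By counting dimensions, every infinitesimal rotation on U is such a pullback. The pullback of the round metric by $\varphi$ is thus invariant under all of them. The rotations about a point make it proportional to the round metric at that point, and transitivity makes the factor constant. □

**Proposition 18.** *The conclusion of Proposition 7 holds.*

*Proof:* On each small disc, $\varphi$ pulls the round metric back to $\alpha^2$ times the round metric. The pullback has curvature 1 and the multiple has curvature $\alpha^{-2}$. Hence $\alpha=1$, and on the disc $\varphi$ is the restriction of an orthogonal matrix, up to signs in the even case.

Two orthogonal matrices that agree on an open subset of the sphere are equal. If they agree there up to signs, they are equal up to one sign. Since $\Omega$ is connected, one matrix serves everywhere. □

**Lemma 19.** *Consider an environment of order N and a motion of finite bias. Let $\xi$ be a continuous linear functional on $C^N(\mathbb S^2)$.*

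*(i) If $\xi(I)$ is almost surely constant under $\mathbb P$ or under $\mathbb P_0$, then $\xi$ vanishes on $H_l$ for all $l\in\Lambda$.*

*(ii) The environment is N-rich if $\Lambda$ is infinite. It is also N-rich if $\Lambda\supseteq\{1,\dots,N\}$ and $h_0$ has positive variance.*

*Proof:* (i) By (1), it is enough to consider $\mathbb P_0$. For almost every h, the continuous function $\mathbf R\mapsto\xi(h\circ\mathbf R)$ is constant.

The projection onto $H_l$ is an average of rotations weighted by a multiple of the character of $H_l$. For $l\ge1$ that character has integral zero. Hence $\xi(h_l\circ\mathbf R)=0$ for all $\mathbf R$. If $h_l\neq0$, its rotations span $H_l$ by irreducibility, which proves (i).

(ii) Let $\xi$ be a nonzero combination of derivatives of order at most N at a point, and suppose that $\xi(I)$ is $\mathbb P_0$-almost surely constant. Polynomials of degree at most N realize all values of these derivatives. So $\xi$ is nonzero on at least one of $H_0,\dots,H_N$.

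The squared norm of $\xi|_{H_l}$ is obtained by applying $\xi$ in both variables to $(2l+1)P_l(x\cdot x')$. It is a polynomial in l, because each derivative $P_l^{(j)}(1)$ is. This polynomial is nonzero, so it has finitely many roots. If $\Lambda$ is infinite, this contradicts (i).

Under the second hypothesis, (i) shows that $\xi$ vanishes on $H_1,\dots,H_N$. Averaging over $\mathbf R$ shows that $\xi(1)h_0$ is almost surely constant, so $\xi$ also vanishes on $H_0$. This is again a contradiction. □

## 6 Proof of Proposition 9

We use a family of scenes that Möbius maps permute, so that a Möbius distortion of the camera can be exchanged for a bias of the motion.

*Proof:* Equip $\mathbb R^4$ with the form $\langle q,q'\rangle=q_0q_0'-q_1q_1'-q_2q_2'-q_3q_3'$. Write the points of hyperbolic 3-space as $q=(\cosh r,\,n\sinh r)$, with $n\in\mathbb S^2$. The invariant volume is $\sinh^2r\,dr\,dn$.

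A random q defines a scene and an orientation. Put
$$h(x)=\log(\cosh r-x_3\sinh r),$$
and choose $\mathbf R$ uniformly among the rotations that send n to the third coordinate vector. The image is then $I(x)=\log\langle q,(1,x)\rangle$.

*The first system.* Take $s=\mathrm{id}$, and give q a density proportional to $q_0^{-\beta}$, where $\beta=4N+3$. The motion is uniform. Differentiating gives $\|h\|_{C^N}\le C_Ne^{2Nr}$. The density of r is $O(e^{-(4N+1)r})$, so the environment has order N. For $r>0$ the scene is not a polynomial, so the environment is not band-limited, and it is N-rich.

*The second system.* Let $0<\epsilon\le1$, and let $\mathbf B$ be the Lorentz boost with parameter $\epsilon$ along the third axis. Define $\varphi$ by
$$\mathbf B(1,x)=J(x)\,(1,\varphi(x)),\qquad J(x)=\cosh\epsilon+x_3\sinh\epsilon.$$
Since $\mathbf B$ preserves the form, $|\varphi(x)-\varphi(x')|^2=|x-x'|^2/(J(x)J(x'))$. Thus $\varphi$ is conformal with factor $1/J$.

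Take $s'=\varphi$, and build the scene and orientation from $q'=\mathbf Bq$. Because $|r'-r|\le\epsilon$, this environment also has order N, and it is N-rich as before. We have
$$I(x)=I'(\varphi(x))+\log J(x),\tag{5}$$
so with the offsets $\log J$ the second system produces the same signals as the first.

*The bias.* Given $r'$, the direction $n'$ has a density proportional to $e^W$, where
$$W=-\beta\log(1-n_3'\tanh\epsilon\tanh r').$$
The values of W lie in an interval of length $\omega=2\beta\epsilon$. The integral in Definition 2 equals $\log\int e^W-\int W$. This is at most $\omega$, and it is at most $\omega^2/8$ by Hoeffding's lemma. Hence the bias is at most D for
$$\epsilon=\min\Big\{1,\frac{\max\{D,\sqrt D\}}{2\beta}\Big\}\ \ge\ \min\Big\{1,\frac{D+\sqrt D}{28N}\Big\}.$$

*The error.* The measure used in $\mathsf{err}(F,s')$ is $J^{-2}\ge e^{-2}$ times the one used in $\mathsf{err}(F,s)$. By the triangle inequality,
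$$\mathsf{err}(F,s)+e^2\,\mathsf{err}(F,s')\ge\inf_{t\in\mathbb R}\frac12\int_{-1}^1|\log J-t|\,dx_3\ge\frac\epsilon{2e}.$$
The last step uses $d\log J/dx_3\ge\epsilon/e$. This proves the lower bound.

*The two variants.* First, omit the logarithm from h. Both environments become smooth and band-limited, and the biases are unchanged. Equation (5) becomes $I=J\cdot(I'\circ\varphi)$, so the correlations agree although $\varphi$ is not an isometry.

Second, keep the logarithm and give q a density proportional to $e^{-q_0}$. Both environments are now smooth and not band-limited, and (5) still holds. Here $W=n_3'\sinh\epsilon\sinh r'$. The integral in Definition 2 is at most $2\sinh\epsilon\sinh r'$, which has a finite mean. □

## 7 Proof of Proposition 10

We write the distorted covariance as an average of rotations of another covariance. We use standard facts on scalar pseudodifferential operators on a compact manifold [13]. Those of order $-2\beta$ map the Sobolev space $H^{-\beta}$ boundedly to $H^\beta$. Their class is preserved by changes of variables, by multiplication by smooth functions, and by commutators with smooth vector fields.

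*Proof:* Let $Sf=f\circ\varphi^{-1}$. We need the second image to have the covariance operator
$$C=S(1-\Delta)^{-\beta}S^*.$$
This is a symmetric pseudodifferential operator of order $-2\beta$. Since $S^*$ is an isomorphism of $H^{-\beta}$, the form $\langle Cf,f\rangle$ is comparable to $\|f\|_{H^{-\beta}}^2$.

Let $X_1,X_2,X_3$ be the infinitesimal rotations about the axes, and put $\mathcal LA=\sum_k[X_k,[X_k,A]]$. The map $\mathcal L$ preserves the symmetric operators of order $-2\beta$. Hence, for small $t>0$, the operator
$$G=(1-t\mathcal L)^2C$$
also has a quadratic form comparable to $\|f\|_{H^{-\beta}}^2$. In particular it is positive.

Let $h'$ be the centered Gaussian field with covariance G. For $N+1<\nu<\beta-1$,
$$\mathbb E\|h'\|_{H^\nu}^2\le\mathrm{const}\cdot\sum_l(2l+1)(1+l)^{2\nu-2\beta}<\infty.$$
By the Sobolev embedding, $h'$ has order N.

Let $k_\tau$ be the heat kernel of the Laplacian $\Delta_{\mathsf{SO}(3)}$ defined by the same generators. Put
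$$\rho=\int_0^\infty\tau e^{-\tau}k_{t\tau}\,d\tau.$$
This probability density is the kernel of $(1-t\Delta_{\mathsf{SO}(3)})^{-2}$. It is bounded because $k_\tau=O(1+\tau^{-3/2})$. It is bounded away from zero because the heat kernel is continuous and positive. Let $\mathbf R'$ have density $\rho$, independently of $h'$.

Write $T_{\mathbf R}f=f\circ\mathbf R$. When paired with smooth test functions, $T_{\mathbf R}AT_{\mathbf R}^*$ is smooth in $\mathbf R$, and its Laplacian is $T_{\mathbf R}(\mathcal LA)T_{\mathbf R}^*$. The covariance of the image $h'\circ\mathbf R'$ is therefore
$$\int\rho(\mathbf R)\,T_{\mathbf R}GT_{\mathbf R}^*\,d\mathbf R=\int\rho(\mathbf R)\,(1-t\Delta_{\mathsf{SO}(3)})^2\big[T_{\mathbf R}CT_{\mathbf R}^*\big]\,d\mathbf R=C.\qquad\square$$
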